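# A Sharp Conditioning Threshold for Unsupervised Speech Recognition by Weighted Unigram Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In unsupervised speech recognition (ASR-U), a recognizer is trained so that its output matches unpaired text in distribution. We ask how long this takes in the model of Wang, Hasegawa-Johnson and Yoo (2023), with exact positional unigram statistics, a deterministic lexicon, and a softmax generator trained by gradient flow. With $k$ speech units and $m\ge3$ phonemes, there is a phase transition where the condition number of the matching loss equals $\kappa_m=m/(m-2)$. At any fixed condition number below $\kappa_m$, every language is learned from any bounded initialization in normalized time $O(k\log k)$. At any fixed condition number above $\kappa_m$, some languages need time $\exp(k^{\Omega(1)})$ from the uniform initialization. This threshold is exact when the discriminator may down-weight the position-averaged unigram. Without that weight, we locate the threshold in $[\kappa_m,\,1+2\kappa_m]$.

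## 1 Introduction

ASR-U systems learn to transcribe speech without seeing a transcribed utterance, usually by adversarial training (Liu et al., 2018; Baevski et al., 2021). Wang et al. (2023) explain their success through the matrix $P^X$ whose rows are the distributions of the speech unit at successive positions. Its rank decides identifiability, and its least singular value controls their sample bound. Their Theorem 4 states that training converges, and its proof gives an exponential rate. This suggests that a well-conditioned language is also easy to train on.

That proof treats the least nonzero eigenvalue of the generator's tangent kernel as a constant. For a softmax generator approaching a deterministic lexicon, the actual kernel tends to zero. We keep the actual kernel and determine how much a bound on the condition number can guarantee.

First, we prove that below the condition number $m/(m-2)$ the fraction of misrecognized units is $O(\log t/t)$, whatever the number of units. Next, we construct languages arbitrarily close above this value whose error stays above an inverse power of $\log t$ for a stretched-exponential time. These languages are equally slow under the unweighted discriminator of Wang et al. With 39 phonemes, all singular values of $P^X$ except the largest can lie within 3% of each other. Finally, we show that the same slowdown occurs with $\sigma_{\max}(P^X)/\sigma_{\min}(P^X)<2.65$, for every $m\ge3$.

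## 2 Problem formulation

**General formulation.** There are $k$ speech units and $m\ge3$ phonemes. The row-stochastic matrices $P^X\in\mathbb R^{L\times k}$ and $P^Y\in\mathbb R^{L\times m}$ hold the unigram distributions of speech and text at $L$ positions. As in Wang et al. (2023), an *HMM language* is a Markov chain on non-overlapping $N$-grams of units, and $P^X$ records one position per $N$-gram.

We assume that $P^X$ has full column rank and that $P^Y=P^XO^\star$, where row $x$ of $O^\star$ is the indicator of the true phoneme of unit $x$. We write $\delta_y$ for a standard basis vector, $|\cdot|$ for the Euclidean norm and $s_+=\max(s,0)$.

**GAN-based ASR-U.** The generator $O$ has rows $p_x=\operatorname{softmax}(\theta_x)$. Put $E=O-O^\star$, with rows $e_x$.

Wang et al. use a decomposable maximum mean discrepancy discriminator, restarted before each generator step. They show that the generator's loss is then a kernel norm of $P^XO-P^Y$, squared. Their kernel is a combination of $I$ and $\mathbf 1\mathbf 1^\top$, and the rows of the residual sum to zero. Hence the loss is a multiple of $\|P^XE\|_F^2$.

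We also let the average of the residual over positions carry a weight $\alpha\in(0,1]$. The loss is then proportional to $\operatorname{Tr}(E^\top Q_\alpha E)$, where
$$Q_\alpha=P^{X\top}\Big(I-\tfrac{1-\alpha}{L}\mathbf 1\mathbf 1^\top\Big)P^X .$$
The original model is $\alpha=1$. A smaller $\alpha$ discounts the component that all rows of $P^X$ share.

For a positive definite matrix $Q$, the *$Q$-flow* is the gradient flow of $\frac12\operatorname{Tr}(E^\top QE)$:
$$\dot\theta_x=-H(p_x)g_x,\qquad H(p)=\operatorname{diag}(p)-pp^\top,\qquad g_x=\sum_{x'}Q_{xx'}e_{x'}. \tag{1}$$
*Training* means the $Q$-flow with $Q=Q_\alpha/\lambda_{\min}(Q_\alpha)$. This fixes the unit of time, so slow training cannot come from a small $\sigma_{\min}(P^X)$ alone.

**Theoretical question.** Let $\kappa(Q)=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. Let $\operatorname{err}(t)$ be the fraction of units whose true phoneme is not the unique most probable one at time $t$. *For which $\kappa$ does $\kappa(Q_\alpha)\le\kappa$ guarantee zero error in time polynomial in $k$?*

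## 3 Theoretical analysis of training time

Throughout, $\kappa_m=m/(m-2)$. All proofs are in Appendix A.

### 3.1 Fast training: a sufficient condition

**Theorem 1.** *Let $Q$ be any positive definite matrix with $\lambda_{\min}(Q)=1$ and $\kappa=\kappa(Q)<\kappa_m$. Suppose that the initial logits of each unit differ by at most $s_0$. Then the $Q$-flow satisfies, for all $t>0$,*
$$\operatorname{err}(t)\le\frac2k\|E(t)\|_F^2\le\frac{48\,\big[m^2(e^{s_0}-1)+\log(1+6mt)\big]}{(\kappa_m-\kappa)\,t}.$$
*In particular, for fixed $m,\kappa,s_0$, every unit is recognized correctly from time $O(k\log k)$ onward.*

The proof uses a potential for a single unit with true phoneme $a$. Number the phonemes so that $\theta_1\ge\dots\ge\theta_m$. For $2\le j\le m$, set
$$\hat\theta_i=\max(\theta_i,\theta_a),\qquad d_j=\sum_{i\le j}(\hat\theta_i-\hat\theta_j),\qquad \Delta=\theta_a-\max_{y\ne a}\theta_y .$$
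Define $\varphi_j$ by $\varphi_j(0)=0$ and
$$\varphi_j'(d)=\frac{(j-1)e^{d/(j-1)}+1}{j}-\mathbb 1[j<m]\,e^{d/j}.$$
The AM–GM inequality gives $\varphi_j'\ge0$. The potential is
$$\Phi_a(\theta)=\sum_{j=2}^m\varphi_j(d_j)-\Delta_+ .$$
It is continuous. On each *chamber*, the closed cone on which a given ordering of the logits holds, it agrees with a smooth function.

**Lemma 1.** *On every chamber, with $p=\operatorname{softmax}(\theta)$, $e=p-\delta_a$ and $\xi=H(p)\nabla\Phi_a(\theta)$,*
$$2(m-1)\langle e,\xi\rangle\ge|e|^2+|\xi|^2 .$$

Along (1), the potential of unit $x$ changes at rate $-\langle g_x,\xi_x\rangle$. Lemma 1 aligns $\xi_x$ with $e_x$ closely enough that the sum of the potentials decreases whenever $\kappa(Q)<\kappa_m$.

### 3.2 Slow training: the condition is sharp

**Theorem 2.** *Fix $m\ge3$ and $\kappa>\kappa_m$. There are $c,\gamma>0$ such that, for infinitely many $k$, some HMM language with $k$ units and $L=2k$, and some $\alpha_0\in(0,1)$, have the following properties.*

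1. *$\kappa(Q_{\alpha_0})\le\kappa$, and the second largest singular value satisfies $\sigma_2(P^X)^2\le\kappa\,\sigma_{\min}(P^X)^2$.*
2. *For every $\alpha\in[\alpha_0,1]$, training from $\theta=0$ satisfies*
$$\operatorname{err}(t)\ge c\,(\log t)^{-1/\gamma}\qquad\text{for all }3\le t\le\exp(ck^\gamma). \tag{2}$$

The following picture explains the constant. Suppose a unit has almost abandoned both its true phoneme $a$ and a *decoy* $b$, and spreads its mass evenly over the other $m-2$ phonemes. Then $p-\delta_a$ and $p-\delta_b$ have cosine about $1/(m-1)$, so a gradient that favors $a$ tends to favor $b$ as well.

A matrix with condition number $\kappa$ can turn a vector through an angle whose sine is $(\kappa-1)/(\kappa+1)$. This exceeds $1/(m-1)$ exactly when $\kappa>\kappa_m$. The loss can then push $b$ down while it pulls $a$ up. Pushing $b$ down raises the dominant logits, which slows the recovery of $a$.

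Our construction arranges the units in levels. A level that is wrong until time $T$ keeps the next level wrong until time $T^{1+1/m}$, and there are $\Theta(\log k)$ levels.

### 3.3 Slow training with the unweighted discriminator

The largest singular value of $P^X$ in Theorem 2 belongs to the constant vector and has no effect on the trajectory. It too can be controlled, at the price of a constant factor.

**Theorem 3.** *Fix $m\ge3$ and $\kappa>1+2\kappa_m$. There are $c,\gamma>0$ such that, for infinitely many $k$, some HMM language with $k$ units and $L=O(k)$ has $\sigma_{\max}(P^X)^2\le\kappa\,\sigma_{\min}(P^X)^2$, and training with $\alpha=1$ from $\theta=0$ satisfies (2).*

Since $1+2\kappa_m\le7<2.65^2$, this gives the numerical bound in the introduction.

## 4 Related works

The model comes from Wang et al. (2023), who build on the kernel analysis of GANs by Franceschi et al. (2022). Wang et al. (2024) use positional unigram matching in a practical system. Yang et al. (2026) bound recognition error by a distribution-matching loss under a rank condition, but do not bound the time needed to reduce that loss.

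The closest lower bound is due to Li et al. (2021). They show that softmax policy gradient can need a number of iterations doubly exponential in the effective horizon of a Markov decision process. We borrow two ideas from them: a chain in which each stage raises the delay to a power, and replicated states that control the relative speeds of the stages. Their objective is not concave in the policy. Ours is a strongly convex quadratic in $O$, and our question is exactly how well conditioned it must be.

Agarwal et al. (2021) prove asymptotic convergence of softmax policy gradient. Mei et al. (2020a) give an $O(1/t)$ rate whose constant depends on the least probability that the trajectory assigns to an optimal action. Mei et al. (2020b) study the resulting sensitivity to initialization. Theorem 1 has no such trajectory-dependent constant. Varre et al. (2026) and Tsiolis et al. (2026) analyze softmax flows under squared loss in attention and classification models. We know of no earlier condition-number threshold for softmax training.

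Summing per-component potentials that obey a quadratic inequality is the dissipativity method of Willems (1972). The weights in the proof of Lemma 1 are the increments in Rado's refinement of the AM–GM inequality (see Hardy et al., 1952).

## 5 Conclusion

For weighted positional unigram matching with a softmax generator, conditioning guarantees fast gradient-flow training below $m/(m-2)$ and fails to do so above it. For realistic phoneme inventories this value is close to one. A polynomial-time guarantee beyond it must use more about the language than its condition number, or change the training procedure.

## 6 Limitations

We do not settle the case $\kappa=\kappa_m$. With $\alpha=1$ and the largest singular value counted, we only place the threshold in $[\kappa_m,1+2\kappa_m]$.

The lower bounds are asymptotic in $k$ for fixed $m$, and their constants are large. They use artificial periodic languages, many-to-one lexicons and the symmetry of the uniform initialization. We make no lower-bound claim for random initialization. They concern time only and do not contradict convergence in the limit.

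All results assume gradient flow and exact statistics, so they do not cover adaptive optimizers or sampling noise. We report no experiments.

## A Proofs of theoretical results

### A.1 The potential inequality

Lemma 1 needs two auxiliary facts.

**Lemma 2.** *Let $p_1\ge\dots\ge p_m>0$ be a probability vector and $q=|p|^2$. For $2\le j\le m$, put*
$$\zeta_j=\frac{1}{jp_j}H(p)\sum_{i\le j}(\delta_i-\delta_j),\qquad W_j=1+\sum_{i>j}\frac{p_i}{jp_j},\qquad I_j=\langle p,\zeta_j\rangle .$$
*Then:*

- *(a) $1\le W_j\le m/j$ and $jp_jW_j\le1$.*
- *(b) Coordinate $j$ of $\zeta_j$ is $W_jp_j-1$, and all later coordinates are nonpositive.*
- *(c) $I_j\ge W_j(q-p_j)_+$.*
- *(d) $|\zeta_j|^2\le(2W_j-1)I_j+1-W_jp_j$.*

*Proof.* Drop the subscript $j$ from $\zeta,W,I$. Let
$$\omega=\delta_j+\sum_{i>j}\frac{p_i}{jp_j}\delta_i,\qquad \eta=\sum_{i\le j}(p_i-p_j)=1-jp_jW\ge0 .$$
The entries of $\omega$ sum to $W$, and $\omega_i\le1/j$ for $i>j$. Together with $\eta\ge0$, this gives (a).

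Since $H(p)\mathbf 1=0$, we have $\zeta=Wp-\omega$. For $i>j$, coordinate $i$ equals $Wp_i-\omega_i=-\eta\omega_i$. This gives (b).

The entries of $H(p)p$ are $p_i(p_i-q)$, so
$$I=\frac1{jp_j}\sum_{i\le j}(p_i-p_j)(p_i+p_j-q)=\frac\eta j+\frac1{jp_j}\sum_{i=1}^mp_i\Big(1-\frac{p_j}{p_i}\Big)_+(p_i-q).$$
The last sum is the covariance, for $i$ drawn from $p$, of two nondecreasing functions of $p_i$. It is therefore nonnegative, and $I\ge\eta/j\ge0$. Also $I=\sum_i\omega_i(q-p_i)\ge W(q-p_j)$. This proves (c).

Finally,
$$|\zeta|^2=WI-\langle\omega,\zeta\rangle=WI+1-Wp_j+\eta\sum_{i>j}\omega_i^2 .$$
The last term is at most $(W-1)\eta/j\le(W-1)I$, which proves (d). ∎

**Lemma 3.** *Let $p_1\ge\dots\ge p_n>0$ with $n\ge2$. Put $G_j=(p_1\cdots p_j)^{1/j}$ and $\nu_j=(j-1)G_{j-1}+p_j-jG_j$ for $2\le j\le n$. Then $\nu_j\ge0$, the sum $V=\sum_{j=2}^n\nu_j$ equals $\sum_{i\le n}p_i-nG_n$, and*
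$$(n-1)\Big(\sum_{i\le n}p_i^2-\sum_{j=2}^n\nu_jp_j\Big)\ge V^2 .$$

*Proof.* The first claim is AM–GM, and the second follows by telescoping. Let $\mu_j=j(p_j-p_{j+1})\ge0$ for $j<n$. Summation by parts gives
$$\sum_{i\le n}p_i^2-\sum_{j=2}^n\nu_jp_j=\sum_{j<n}\mu_jG_j+nG_np_n\ge\sum_{j<n}\mu_jG_j .$$
Put $b_i=p_i-p_n$ and $b=\sum_{i<n}b_i=\sum_{j<n}\mu_j$. Since $G_n\ge p_n$, we have $b\ge V$. If $b=0$, we are done. Otherwise, two applications of Jensen's inequality give
$$\log\sum_{j<n}\frac{\mu_j}{b}G_j\ge\sum_{j<n}\frac{\mu_j}b\log G_j=\sum_{i<n}\frac{b_i}b\log p_i\ge\sum_{i<n}\frac{b_i}b\log b_i\ge\log\frac b{n-1},$$
with $0\log0=0$. Hence $\sum_{j<n}\mu_jG_j\ge b^2/(n-1)\ge V^2/(n-1)$. ∎

**Proof of Lemma 1.** Fix a chamber and number the phonemes in its order. Let $r$ be the rank of $a$, and put $z=p_r$ and $q=|p|^2$. Then $|e|^2=1+q-2z$. We must show $D(\xi)\ge0$, where
$$D(\chi)=2(m-1)\langle e,\chi\rangle-|\chi|^2-|e|^2 .$$
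The function $D$ is concave.

*Step 1: the case $r=1$.* Here $\Phi_a=\theta_2-\theta_1$, so
$$\xi=ze-p_2(p-\delta_2). \tag{3}$$
Since $q\le z$, we have $\langle e,p-\delta_2\rangle=q-z-p_2\le-p_2$. Thus $\langle e,\xi\rangle\ge z|e|^2+p_2^2$. Also $|\xi|^2\le2z^2|e|^2+4p_2^2$. Therefore
$$D(\xi)\ge\big(2z(m-1-z)-1\big)|e|^2+(2m-6)p_2^2 .$$
On $[1/m,1]$, the function $2z(m-1-z)$ is nondecreasing, so it is at least $2-2/m-2/m^2>1$. Hence $D(\xi)\ge0$. From now on, $r\ge2$.

*Step 2: $\xi$ is a convex combination.* Let $\hat p_i=\max(p_i,z)$ and $G_j=(\hat p_1\cdots\hat p_j)^{1/j}$. Then $G_j=\hat p_je^{d_j/j}$ and $G_{j-1}=\hat p_je^{d_j/(j-1)}$. It follows that
$$\nu_j:=j\hat p_j\varphi_j'(d_j)=(j-1)G_{j-1}+\hat p_j-\mathbb 1[j<m]\,jG_j\ge0 .$$
For $j\le r$, we have $H(p)\nabla d_j=jp_j\zeta_j$. For $j\ge r$, we have $d_j=d_r$ throughout the chamber. Consequently
$$\xi=\sum_{j=2}^{r-1}\nu_j\zeta_j+\bar\nu\,\zeta_r,\qquad\bar\nu=\sum_{j=r}^m\frac rj\,\nu_j .$$
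Let $V=\sum_{j=2}^{r-1}\nu_j$. Telescoping gives
$$1-V=(r-1)G_{r-1}+\sum_{i\ge r}p_i,\qquad\sum_{j=r}^m\nu_j=(r-1)G_{r-1}+(m-r+1)z. \tag{4}$$
The second quantity is at least the first, so $\bar\nu\ge(r/m)(1-V)$. Since $\nu_m\ge mz$,
$$\bar\nu\le\sum_{j=r}^m\nu_j-\Big(1-\frac rm\Big)\nu_m\le(r-1)G_{r-1}+z\le1-V .$$
Thus $\bar\nu=(1-V)s$ for some $s\in[r/m,1]$. By concavity,
$$D(\xi)\ge\sum_{j=2}^{r-1}\nu_jD(\zeta_j)+(1-V)D(s\zeta_r). \tag{5}$$

*Step 3: the terms with $j<r$.* Lemma 2(b) gives $\langle e,\zeta_j\rangle\ge I_j$. With Lemma 2(d), this yields
$$D(\zeta_j)\ge(2m-1-2W_j)I_j-(q-p_j)-2 .$$
Since $2\le2W_j\le m\le2m-3$,
$$(2m-1-2W_j)W_j-(2m-3)=(W_j-1)(2m-3-2W_j)\ge0 .$$
Lemma 2(c) now gives
$$D(\zeta_j)\ge(2m-4)(q-p_j)_+-2\ge2(r-2)(q-p_j)-2. \tag{6}$$

*Step 4: the last term.* Put $h=1-W_rz$, which is at least $1-1/r$. Lemma 2 gives $\langle e,\zeta_r\rangle=I_r+h$ and $|\zeta_r|^2\le(2W_r-1)I_r+h$. Hence
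$$D(s\zeta_r)\ge s\big(2m-2-s(2W_r-1)\big)I_r+s(2m-2-s)h-|e|^2 .$$
The coefficients of $I_r$ and $h$ are nondecreasing for $s\in[0,1]$, because $2W_r-1\le m-1$. Evaluate them at $s_1=r/m$ and use $s_1W_r\le1$. They are at least $2r-4s_1+s_1^2$ and $2r-2s_1-s_1^2$, respectively. Both numbers are at least $2r-3$.

If $r=2$, then $V=0$. Also $s_1\le2/3$, so the coefficient of $h$ is at least $2$. Therefore
$$D(\xi)\ge(q-z)+2h-(1+q-2z)=z+2h-1\ge0 .$$

If $r\ge3$, the first identity in (4) gives $1-V\ge rzW_r$. Hence $z\le W_rz\le(1-V)/r$, and
$$\begin{aligned}D(s\zeta_r)&\ge(2r-3)(q-z+1-W_rz)-(1+q-2z)\\&=2(r-2)(q+1)-(2r-5)z-(2r-3)W_rz\\&\ge2(r-2)\Big(q+1-\frac{2(1-V)}r\Big)\ \ge\ 2(r-2)q+2V .\end{aligned}$$
Substituting this and (6) into (5) gives
$$D(\xi)\ge2(r-2)\Big(q-\sum_{j=2}^{r-1}\nu_jp_j\Big)-2V^2 .$$
This is nonnegative by Lemma 3 with $n=r-1$. ∎

### A.2 Fast training

**Proof of Theorem 1.** Let $\Phi_x(t)$ and $\Delta_x(t)$ be the potential and the margin $\Delta$ of unit $x$ at time $t$. The function $\Phi_x$ is locally Lipschitz. At a time $t$ where it is differentiable, choose $t_i\downarrow t$ with all $\theta_x(t_i)$ in one chamber. That chamber is closed, so it contains $\theta_x(t)$. Then $\dot\Phi_x=-\langle g_x,\xi_x\rangle$, with $\xi_x$ computed in that chamber.

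Let $\Xi$ be the matrix with rows $\xi_x$. We have $\|Q-\frac{\kappa+1}2I\|\le\frac{\kappa-1}2$. By Lemma 1, for almost every $t$,
$$\begin{aligned}-\frac d{dt}\sum_x\Phi_x=\langle QE,\Xi\rangle&\ge\frac{\kappa+1}2\langle E,\Xi\rangle-\frac{\kappa-1}2\|E\|_F\|\Xi\|_F\\&\ge\Big(\frac{\kappa+1}{4(m-1)}-\frac{\kappa-1}4\Big)\big(\|E\|_F^2+\|\Xi\|_F^2\big).\end{aligned}$$
The coefficient equals $\frac{(m-2)(\kappa_m-\kappa)}{4(m-1)}$, which is at least $(\kappa_m-\kappa)/8$. Since $\Phi_x\ge-(\Delta_x)_+$, integration gives
$$\frac{\kappa_m-\kappa}8\int_0^t\|E(t')\|_F^2\,dt'\le\sum_x\big(\Phi_x(0)+\Delta_x(t)_+\big). \tag{7}$$

Initially $d_j\le(j-1)s_0$, and $\varphi_j'(d)\le e^{d/(j-1)}$ for $d\ge0$. Hence $\Phi_x(0)\le\binom m2(e^{s_0}-1)$.

To bound the margins, consider a chamber with $r=1$. There $\dot\Delta_x=\langle g_x,\xi_x\rangle$, and (3) gives
$$|\xi_x|\le\sqrt2(1-z)+\sqrt2p_2\le\sqrt2\,mp_2\le\sqrt2\,me^{-\Delta_x}.$$
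On all other chambers, $(\Delta_x)_+=0$. So $\frac d{dt}e^{(\Delta_x)_+}\le\sqrt2\,m|g_x|$ almost everywhere. Moreover,
$$\frac1k\sum_x|g_x|\le\frac{\kappa\|E\|_F}{\sqrt k}\le3\sqrt2 .$$
By Jensen's inequality,
$$\frac1k\sum_x\Delta_x(t)_+\le\log(e^{s_0}+6mt)\le s_0+\log(1+6mt).$$
The right side of (7) is therefore at most $k\,[m^2(e^{s_0}-1)+\log(1+6mt)]$.

The loss is nonincreasing, so $\|E(t)\|_F^2\le\kappa\|E(t')\|_F^2\le3\|E(t')\|_F^2$ for $t'\le t$. Inserting this in (7) proves the second inequality of the theorem. For the first, a misrecognized unit gives its true phoneme some probability $z$ and another phoneme at least $z$. Thus $|e_x|^2\ge(1-z)^2+z^2\ge1/2$. ∎

### A.3 A slow quadratic loss

We first construct a matrix $Q$ whose flow is slow. Section A.4 realizes this flow by languages.

**Parameters.** Choose a rational $\rho\in(\frac1{m-1},\frac23]$, and set
$$\mu=1+\frac{1-\rho}{m-2}\in(1,2),\qquad\tau=\frac1\mu\Big(\rho-\frac{1-\rho}{m-2}\Big).$$
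The condition $\rho>1/(m-1)$ is exactly what makes $\tau$ positive. Take $\rho$ close enough to $1/(m-1)$ that $\tau\le1/(100m)$.

Let $R\ge4$ and $J\ge2$ be integers. Put $\lambda_0=0$ and $\lambda_j=36$ for $j\ge2$. The positive integer $\lambda_1$ is chosen below and depends only on $m$ and $\rho$.

**Units.** Take a rooted tree with levels $0,\dots,J$ and its root at level $J$. Each node at level $j\ge1$ has $\lambda_j^2R$ children at level $j-1$. Each node carries a block of $m(m-1)$ units, indexed by the ordered pairs $(a,b)$ of distinct phonemes. Unit $(a,b)$ has true phoneme $a$ and decoy $b$. Its other $m-2$ phonemes are called *neutral*.

**The matrix.** Let $S$ be the permutation matrix that exchanges $(a,b)$ and $(b,a)$ in every block. Write $\Pi_n=I-\mathbf 1\mathbf 1^\top/n$ for the centering matrix on $\mathbb R^n$. Let $\Psi$ be the $m(m-1)\times m$ matrix with rows
$$\psi_{ab}=\Pi_m(\tau\delta_b-\delta_a).$$
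These rows sum to the zero vector and have a common squared norm $\ell\le2$. Hence
$$K=\mathbf 1\mathbf 1^\top-\Psi\Psi^\top/m$$
is symmetric and entrywise positive, with row sums $m(m-1)$.

Define $F$ by placing the block $K/(\lambda_jR)$ in the rows of each level-$j$ node and the columns of each of its children. All other blocks are zero. Set
$$Q=(1-\rho)(I+F)^\top(I+F)+\rho(I-S). \tag{8}$$
The matrix $FF^\top$ is block diagonal with blocks $K^2/R$ or $0$, so $\|F\|\le m(m-1)/\sqrt R$. Since
$$Q=I-\rho S+(1-\rho)(F+F^\top+F^\top F),$$
the spectrum of $Q$ lies in $[1-\rho-\epsilon,\,1+\rho+\epsilon]$, where $\epsilon=2\|F\|+\|F\|^2$. As $R\to\infty$, $\epsilon\to0$ uniformly in $J$ and $\lambda_1$. We always take $R$ large enough that $\epsilon\le1/12$, so the spectrum lies in $[1/4,2]$.

**Reduced dynamics.** Call a state *symmetric* if, at each level $j$, all units share one true logit $\theta_j^{\rm t}$, one decoy logit $\theta_j^{\rm d}$ and one logit $\theta_j^{\rm n}$ for every neutral phoneme. Let $z_j,v_j,u_j$ be the corresponding probabilities, so that $z_j+v_j+(m-2)u_j=1$. Let $E_j$ be the error matrix of a level-$j$ block, with rows $e_{ab}$. Put
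$$w_j=\langle\psi_{ab},e_{ab}\rangle=1-z_j+\tau v_j\in(0,2).$$

The $m\times m$ matrix $\Psi^\top E_j$ commutes with all permutation matrices, annihilates $\mathbf 1$, and has trace $m(m-1)w_j$. It therefore equals $mw_j\Pi_m$. In the same way, $\Psi^\top\Psi=m\ell\,\Pi_m$. Also $\mathbf 1^\top E_j=0$. Hence
$$KE_j=-w_j\Psi,\qquad K\Psi=-\ell\Psi .$$
So each level-$j$ block of $QE$ equals
$$(I-\rho S)E_j+(1-\rho)(\varepsilon_j-\lambda_jw_{j-1})\Psi . \tag{9}$$
Here $\varepsilon_j=(\ell w_j-w_{j+1}/\lambda_{j+1})/R$ for $j<J$ and $\varepsilon_J=0$, so $|\varepsilon_j|\le1$. The term $\lambda_0w_{-1}$ is read as zero.

In every row of (9), the true, decoy and neutral entries take three values $g^{\rm t},g^{\rm d},g^{\rm n}$ that depend only on $j$. The vector field (1) is thus tangent to the subspace of symmetric states, and the flow from $\theta=0$ stays symmetric.

The three entries of $(I-\rho S)E_j$ are $z_j-1-\rho v_j$, $\;v_j+\rho(1-z_j)$ and $(1-\rho)u_j$. Substituting $u_j=(1-z_j-v_j)/(m-2)$ gives
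$$g^{\rm n}-g^{\rm t}=\beta_j,\qquad g^{\rm d}-g^{\rm n}=\tau\beta_j+\mu(1-\tau^2)v_j,$$
where
$$\beta_j=\mu w_j+(1-\rho)(\varepsilon_j-\lambda_jw_{j-1}).$$
We use three bounds:

- If $\lambda_jw_{j-1}\ge18$, then $\beta_j\le-1$.
- If $j\ne1$, then $|\beta_j|\le73$ and $|g^{\rm d}-g^{\rm n}|\le3$.
- $|\beta_0|\le5$.

The logits of each unit sum to zero at all times. With $Z=\sum_ye^{\theta_y}\ge1$, equation (1) reads $\frac d{dt}e^{-\theta_y}=(g_y-\langle p,g\rangle)/Z$. Define
$$A_j=e^{-\theta_j^{\rm t}}-e^{-\theta_j^{\rm n}},\qquad B_j=e^{-\theta_j^{\rm d}}-e^{-\theta_j^{\rm n}} .$$
Both start at zero, and
$$\dot A_j=-\frac{\beta_j}{Z_j},\qquad\dot B_j=\frac{\tau\beta_j+\mu(1-\tau^2)v_j}{Z_j}. \tag{10}$$
In particular, $\tau A_j+B_j$ is increasing, whatever the other levels do. If $A_j\ge0$, then $z_j\le u_j$. In that case every unit at level $j$ is misrecognized and $w_j\ge1/2$.

**Lemma 4.** *There is $T_*\ge4e$, depending only on $m$ and $\rho$, with the following property. If $j\ge2$, $T\ge T_*$ and $A_{j-1}\ge0$ on $[0,T]$, then $A_j\ge0$ on $[0,T^{1+1/m}]$.*

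*Proof.* Drop the subscript $j$. The constants $c_i>0$ depend only on $m$ and $\rho$. Since the logits sum to zero,
$$e^{\theta^{\rm n}}=\big(e^{-\theta^{\rm t}}e^{-\theta^{\rm d}}\big)^{1/(m-2)}. \tag{11}$$

*Up to time $T$.* Here $36w_{j-1}\ge18$, so $\beta\le-1$. Thus $\dot A\ge1/Z$ and $A\ge0$. Moreover $B$ stays in $[0,2/\tau]$, because its derivative points inward at both endpoints:

- If $B=0$, then $v=u\ge z$, so $v\ge1/m$. Hence $Z\dot B\ge-73\tau+(1-\tau^2)/m>0$.
- If $B=2/\tau$, then $v\le e^{\theta^{\rm d}}<\tau/2$. Hence $Z\dot B\le-\tau+2v<0$.

So $\theta^{\rm n}$ is the largest logit, and it is nonnegative. By (11),
$$Z\le me^{\theta^{\rm n}}\le m\big((1+A)(1+2/\tau)\big)^{1/(m-2)} .$$
Integrating $\dot A\ge1/Z$ gives $1+A(T)\ge c_1T^{(m-2)/(m-1)}$. Put $\sigma=\tau A(T)$. For $T_*$ large enough,
$$\sigma\ge c_2T^{(m-2)/(m-1)}\qquad\text{and}\qquad B(T)\le2/\tau\le\sigma/4 .$$

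*After time $T$.* Now $\tau A+B\ge\sigma$. So $A\ge\sigma/2>0$ as long as $B\le\sigma/2$. Before $A$ can vanish, $B$ must therefore cross $[\sigma/4,\sigma/2]$. While $B$ is in this interval, (11) gives
$$Z\ge e^{\theta^{\rm n}}\ge(AB)^{1/(m-2)}\ge(\sigma^2/8)^{1/(m-2)} .$$
Since $\dot B\le3/Z$, the crossing takes time at least
$$\frac\sigma{12}\Big(\frac{\sigma^2}8\Big)^{1/(m-2)}\ge\frac{\sigma^{m/(m-2)}}{96}\ge c_3T^{m/(m-1)} .$$
As $m/(m-1)>1+1/m$, this exceeds $T^{1+1/m}$ when $T_*$ is large enough. ∎

**Lemma 5.** *For a suitable $\lambda_1$, there are $c,\gamma>0$ independent of $J$ such that, for every $\lambda\ge1/4$, the $(Q/\lambda)$-flow from $\theta=0$ satisfies (2).*

*Proof.* Consider first the $Q$-flow. At level 0, the entries of the gradient differ by at most 8, so each logit moves at speed at most 8. Hence $w_0\ge u_0\ge e^{-16T_*}/m$ on $[0,T_*]$.

Take $\lambda_1=\lceil18me^{16T_*}\rceil$. This is not circular, because $T_*$ does not depend on $\lambda_1$. Then $\beta_1\le-1$, and so $A_1\ge0$, on $[0,T_*]$. By Lemma 4 and induction, $A_j\ge0$ up to time $T_*^{(1+1/m)^{j-1}}$ for every $j\ge1$.

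The $(Q/\lambda)$-flow traverses the same path at most four times as fast, and $T_*\ge4e$. So in that flow, level $j$ is misrecognized whenever $\log t\le(1+1/m)^{j-1}$.

Put $M=36^2R$ and $\gamma=\log(1+1/m)/\log M$. Level $j\ge1$ has $M^{J-j}$ nodes, and the whole tree has at most $(\lambda_1^2R+2)M^{J-1}$. Thus level $j$ holds a fraction at least $M^{1-j}/(\lambda_1^2R+2)$ of the units. Also $(1+1/m)^{J-1}=M^{\gamma(J-1)}\ge ck^\gamma$ for a small enough $c$.

Given $3\le t\le\exp(ck^\gamma)$, choose the least $j\ge1$ with $M^{\gamma(j-1)}\ge\log t$. Then $2\le j\le J$ and $M^{j-2}<(\log t)^{1/\gamma}$. Level $j$ is misrecognized at time $t$, which gives (2) after decreasing $c$. ∎

### A.4 Realization by languages

**Lemma 6.** *Every row-stochastic $L\times k$ matrix $P$ with $L\le k^2$ is the matrix $P^X$ of an HMM language with $N=3$.*

*Proof.* Index the rows by $l\in\mathbb Z_L$, and encode each $l$ by a distinct pair of units $[l]$. Write a trigram as a pair together with the unit that $P^X$ records. Start in $([0],x)$ with probability $P_{0,x}$. From $([l],x)$, move to $([l+1],x')$ with probability $P_{l+1,x'}$. The remaining states are never visited, and their transitions are arbitrary. At step $l$, the recorded unit is distributed as row $l$ of $P$. ∎

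**Proof of Theorem 2.** As $\rho\downarrow1/(m-1)$, the ratio $(1+\rho)/(1-\rho)$ tends to $\kappa_m$. Choose $\rho$, and then $R$, so that the matrix (8) has $\kappa(Q)\le\kappa$ for every $J$.

The rows $f_1,\dots,f_k$ of $Q^{1/2}\Pi_k$ each sum to zero, and their entries have magnitude at most $\sqrt2$. Let $P^X$ have the $2k$ rows
$$\frac1k\mathbf 1^\top\pm\frac1{2k}f_x .$$
These are probability vectors, so Lemma 6 supplies a language. Every column of $P^X$ sums to 2, and
$$Q_\alpha=\frac{2\alpha}k\mathbf 1\mathbf 1^\top+\frac1{2k^2}\Pi_kQ\Pi_k .$$

The eigenvalues of $\Pi_kQ\Pi_k$ on $\mathbf 1^\perp$ lie between the extreme eigenvalues of $Q$. Let $\lambda\in[1/4,2]$ be the least of them, and put $\alpha_0=\lambda/(4k^2)$. The eigenvalue of $Q_\alpha$ on $\mathbf 1$ is $2\alpha$. It equals the least eigenvalue when $\alpha=\alpha_0$, and it is the largest when $\alpha=1$. This proves part 1. It also shows that $\lambda_{\min}(Q_\alpha)=\lambda/(2k^2)$ for all $\alpha\ge\alpha_0$.

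In a symmetric state, $\mathbf 1^\top E=0$, and $\mathbf 1^\top QE=0$ by (9). Hence $Q_\alpha E=QE/(2k^2)$. By uniqueness of solutions, training from $\theta=0$ coincides with the $(Q/\lambda)$-flow. Lemma 5 gives part 2, and letting $J$ grow gives infinitely many $k$. ∎

**Proof of Theorem 3.** Choose a uniformly random Hamiltonian cycle on the $m$ phonemes. Let $\mathcal C$ be the set of its $2m$ directed edges, viewed as units of one block. Each unit belongs to $\mathcal C$ with probability $2/(m-1)$. Let $U$ be block diagonal, with every block equal to
$$\frac{m-1}2\,\mathbb E\big[\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^\top\big],$$
and put $Q'=Q+\rho U$.

*The flow is unchanged.* Among the units of $\mathcal C$, each phoneme is the true one twice, the decoy twice, and neutral $2(m-2)$ times. In a symmetric state, every entry of $\mathbf 1_{\mathcal C}^\top E_j$ is therefore $2\big(z_j-1+v_j+(m-2)u_j\big)=0$. So $Q'E=QE$.

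*The condition number is bounded.* The matrix $U$ is positive semidefinite and entrywise nonnegative, with row sums $2m$. Hence $\|U\|=2m$. Since $SU=US=U$, it vanishes on the $(-1)$-eigenspace of $S$. The spectrum of $I-\rho S+\rho U$ thus lies in $[1-\rho,\,1-\rho+2m\rho]$, and that of $Q'$ lies within $\epsilon$ of this interval. As $\rho\downarrow1/(m-1)$, the ratio of the endpoints tends to $1+2\kappa_m$. Choose $\rho$, and then $R$, so that $\kappa(Q')\le\kappa$ for every $J$.

*The matrix comes from a language.* Let $\mathcal T\subset\mathcal C$ keep one direction of each edge of the cycle, independently and uniformly. Given $\mathcal C$, two of its units both lie in $\mathcal T$ with probability $1/2$ if they are equal, $0$ if they are reverses of each other, and $1/4$ otherwise. Hence each diagonal block of $I-S+U$ equals $2(m-1)\,\mathbb E[\mathbf 1_{\mathcal T}\mathbf 1_{\mathcal T}^\top]$. By (8),
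$$Q'=(1-\rho)(I+F)^\top(I+F)+\rho(I-S+U).$$
The rows of $I+F$ are nonnegative, with sum $1+\lambda_jm(m-1)$ at level $j$. Each $\mathbf 1_{\mathcal T}$ has sum $m$. Normalizing these vectors gives
$$Q'=\sum_in_i\,\pi_i\pi_i^\top ,$$
where the $\pi_i$ are probability vectors and the weights $n_i$ come from a finite set of positive rationals that does not depend on $J$.

Let $n$ be a common denominator of these weights. Let $P^X$ contain $nn_i$ copies of each row $\pi_i^\top$. Then $Q_1=P^{X\top}P^X=nQ'$, and
$$L=|P^X\mathbf 1|^2=n\,\mathbf 1^\top Q'\mathbf 1=O(k).$$
For large $J$ we have $L\le k^2$, so Lemma 6 supplies a language. Training with $\alpha=1$ from $\theta=0$ coincides with the $(Q/\lambda)$-flow for $\lambda=\lambda_{\min}(Q')\ge1/4$. Lemma 5 completes the proof. ∎
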